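# The Minimax Sample Complexity of Detecting Acyclic Interactions in Logistic Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a logistic regression model with $d$ independent uniform binary covariates, whose pairwise interactions form an acyclic graph and have magnitudes in $[\lambda,\mu]$. Xu, Qian, Liu and Cui recovered this graph from a maximum-weight spanning tree of plug-in influences. We determine how far their guarantee can be improved. For $d$ above an absolute constant and all $0<\lambda\le\mu$, the number of samples needed for error probability $1/d$ is, up to absolute constants,
$$\left(\frac{\mu d}{\lambda}+\frac{(1+\min(\mu,1)\sqrt d)\,\mathrm e^{2\mu-\lambda}}{\min(\lambda,1)^2}\right)\log d .$$

The exponential term is forced by a parity obstruction: a path of strong interactions can conceal which of its ends carries a weak one. The matching algorithm does not need to know $\lambda$ or $\mu$, and it has a polynomial-time version when $\mu$ is bounded. We also find the exact order of the sample complexity of the plug-in spanning tree, which can be quadratically larger.

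## I. Introduction

Let $x_1,\dots,x_d$ be independent uniform signs, and let the outcome $y\in\{+1,-1\}$ satisfy
$$\Pr(y=+1\mid x)=\sigma(Q(x)),\qquad Q:=\sum_{e\in E}\beta_e\chi_e. \tag{1}$$
Here $\sigma(t)=1/(1+\mathrm e^{-t})$, $E$ is the set of pairs from $V=\{1,\dots,d\}$, and $\chi_{\{i,j\}}=x_ix_j$. The interaction graph is $G=(V,I)$ with $I=\{e:\beta_e\ne0\}$. We assume throughout that $G$ is acyclic and that $\lambda\le|\beta_e|\le\mu$ for $e\in I$. Let $n^*(d,\lambda,\mu)$ be the least number of i.i.d. samples from which some detector, possibly randomized, returns $G$ with probability at least $1-1/d$ in every such model.

Xu, Qian, Liu and Cui [1] introduced this problem as a model of biomarkers that act jointly on a phenotype. Write $a_-=\min(a,1)$ and $a_+=\max(a,1)$. Their Theorem 4 gives
$$n^*=O\big(d\,\lambda_-^{-2}\,\mathrm e^{6\mu-2\lambda}\log d\big). \tag{2}$$
They support the order of their bound by simulations but prove no lower bound. The bound grows exponentially even when all interactions are strengthened together, and it is not clear whether this reflects the problem, the algorithm, or the analysis.

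Much more is known for Gaussian features. Hsu and Mazumdar [2] found the sample complexity of estimating the direction of a logistic parameter, up to logarithmic factors. Matsumoto and Mazumdar [3] attained it, also for sparse parameters, by binary iterative hard thresholding [4]. Support recovery from binary outcomes is studied in [5], [6]. These results do not cover (1), where the features are discrete and their product around every cycle equals one. Indeed, the rates in [2] only improve as the signal grows. Exponential lower bounds are known for Ising model selection [7], but there the interactions distort the law of $x$, which is uniform in (1).

Define
$$\gamma:=\frac{\lambda_-\,\mathrm e^{\lambda-2\mu}}{1+\mu_-\sqrt d},\qquad \Psi:=\frac{\mu d}{\lambda}+\frac1{\lambda_-\gamma}. \tag{3}$$
We prove that there are absolute constants $c,C,d_0>0$ such that
$$c\,\Psi\log d\le n^*(d,\lambda,\mu)\le C\,\Psi\log d\qquad\text{for all }d\ge d_0,\ 0<\lambda\le\mu. \tag{4}$$
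Thus (2) has the right order when $\lambda$ and $\mu$ are fixed, and some exponential dependence on $\mu$ is unavoidable. The exponent $6\mu-2\lambda$ can be lowered to $4\mu-2\lambda$ for the plug-in spanning tree, and to $2\mu-\lambda$ for general detectors. Neither can be lowered further.

Section II finds the worst-case gap between direct and indirect influences. Sections III and IV prove the two sides of (4). Section V adds individual effects, Section VI analyzes the plug-in spanning tree, and Section VII concludes.

*Notation.* We always assume $d\ge d_0$. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide absolute constants. We write $\|\cdot\|$ for the Euclidean norm, $Q_b=\sum_e b_e\chi_e$, and $B=\|\beta\|\le\mu\sqrt d$. We set $\operatorname{sgn}0=1$ and realize the outcome as $y=\operatorname{sgn}(Q+\xi)$, where $\xi$ is an independent standard logistic variable. For $e\in I$ put $a_e=|\beta_e|$ and $z_e=\operatorname{sgn}(\beta_e)\chi_e$. Since $G$ is acyclic, the $z_e$ are independent uniform signs. We shall use the elementary facts
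$$\frac1{\lambda_-\gamma}\gtrsim\frac{1+\mu_+\mu\sqrt d}{\lambda^2}, \tag{5}$$
$$\sigma(t+a)-\sigma(t-a)=\frac{\sinh a}{\cosh t+\cosh a}. \tag{6}$$

## II. Separation of Direct and Indirect Influences

Let $\theta_e=\mathbb E[y\chi_e]$. Negating all covariates shows that $\mathbb E[yx_i]=0$, and negating one side of a bipartition of $G$ shows that $\mathbb Ey=0$. Hence the influence defined in [1] is
$$w_{\{i,j\}}=\big|2\Pr(y=1\mid x_i=x_j=1)-1\big|=|\theta_{\{i,j\}}|.$$
Negating one component shows that $\theta_f=0$ when the ends of $f$ are disconnected in $G$.

A *contrast* is a function $\omega=(\pm\chi_e\pm\chi_f)/2$ with $e,f\in E$, possibly equal. Its *value* is $g(\omega)=\mathbb E[y\omega]$. The following contrasts are called *critical*:

- $z_e$, where $e\in I$;
- $(z_e\pm\chi_f)/2$, where $f\notin I$ and the ends of $f$ are joined in $G$ by a path through $e$.

**Proposition 1 (Influence gap).** *Every critical contrast has $g(\omega)\gtrsim\gamma$. In particular, $w_e\gtrsim\gamma$ and $w_e-w_f\gtrsim\gamma$ for $e,f$ as above.*

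*Proof.* See Appendix A-A.

The following example is extremal. Let $m$ be the largest multiple of $4$ with $m+2\le d$, and give each edge of the path $1,2,\dots,m+1$ the coefficient $\mu$. Model $M$ adds the edge $\{1,d\}$ with coefficient $\lambda$. Model $M'$ instead adds $\{m+1,d\}$ with coefficient $\lambda$.

With $S=\sum_{i=1}^m x_ix_{i+1}$ we have $x_1x_{m+1}=(-1)^{S/2}$. The two models therefore agree whenever the strong interactions cancel. They differ only when $S\equiv2\pmod 4$, and there both log-odds have magnitude at least $2\mu-\lambda$.

For two laws $p,q$, write $H^2=1-\sum\sqrt{pq}$.

**Proposition 2 (Parity obstruction).** *The laws of one sample under $M$ and $M'$ have total variation distance $O(\gamma)$. They also satisfy $H^2\lesssim\lambda_-\gamma$ and $H^2\le1/2$.*

*Proof.* See Appendix A-B.

Reflecting the path exchanges the two models, so $w_{\{1,d\}}-w_{\{m+1,d\}}\lesssim\gamma$ in $M$. Hence the gap in Proposition 1 is sharp.

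## III. A Lower Bound for All Detectors

A second obstruction arises when many weak interactions must be located at once. Random matchings are used for a similar purpose in [8].

**Proposition 3 (Many weak interactions).** *If $\lambda\sqrt d\ge1$, then $n^*\gtrsim(\mu/\lambda)\,d\log d$.*

*Proof.* See Appendix A-C.

**Theorem 1.** *For all $d\ge d_0$ and $0<\lambda\le\mu$, we have $n^*\gtrsim\Psi\log d$.*

*Proof.* By Le Cam's inequality, the two error probabilities of any test between $M$ and $M'$ sum to at least
$$\tfrac12(1-H^2)^{2n}\ge\tfrac12\mathrm e^{-4nH^2}.$$
This must be at most $2/d$, so Proposition 2 gives $n^*\gtrsim(\log d)/(\lambda_-\gamma)$. If $\lambda\sqrt d\ge1$, Proposition 3 supplies the other term of $\Psi$. Otherwise $\mu d/\lambda\le\mu\sqrt d/\lambda^2\lesssim1/(\lambda_-\gamma)$ by (5). ∎

## IV. Detection from the Optimal Number of Samples

The plug-in estimate has constant variance per sample even when $y$ is nearly determined by $x$. We reduce this variance by a control variate. For a predictor $h:\{\pm1\}^d\to\{\pm1\}$, let
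$$\hat g(\omega,h)=\mathbb E[h\omega]+\hat{\mathbb E}[(y-h)\omega],\qquad v(\omega,h)=\Pr(\omega\ne0,\ y\ne h), \tag{7}$$
where $\hat{\mathbb E}$ is a sample average. Let $\hat v$ be the empirical version of $v$. The term $\mathbb E[h\omega]$ involves only the known law of $x$. For every fixed $h$, the estimate $\hat g$ is unbiased and has variance at most $4v$ per sample.

A first predictor comes from the following *pilot stage*, which is close in spirit to [3], [4]. Let $T=\lceil\log_2d\rceil$ and $h_0\equiv1$. For $t=1,\dots,T$:

- compute $\hat\theta^{(t)}_e=\hat g(\chi_e,h_{t-1})$ for all $e$, using $\lfloor2^{t-T-2}n\rfloor$ fresh samples;
- obtain $b^{(t)}$ by keeping the $d$ entries of $\hat\theta^{(t)}$ of largest magnitude, and set $h_t=\operatorname{sgn}Q_{b^{(t)}}$.

This uses at most half of the $n$ samples.

**Proposition 4 (Pilot stage).** *Suppose that $B\ge1$ and $n\ge K\Psi\log d$ with $K\ge8$. With probability at least $1-1/(2d)$,*
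$$\Pr(y\ne h_T)\lesssim\frac\lambda\mu+\frac{\mu_+}B\qquad\text{and}\qquad\hat\theta^{(T)}=\alpha(\beta+u+\rho),$$
*where $\alpha>0$, $\|u\|_\infty\lesssim\lambda/\sqrt K$, and $\|\rho\|\lesssim\mu_+$.*

*Proof.* See Appendix A-D.

When $\mu$ is large, exponentially small contrasts call for better predictors. We build these from the ranking of $E$ by $\hat\theta^{(T)}$. For $1\le k\le|E|$, make the following choices:

- cut the ranking into at most $k$ intervals;
- choose a forest that is a union of intervals, and a possibly empty path in that forest;
- split each interval into its parts on and off the path.

Let $\mathcal H_k$ consist of $h_T$ and all functions $\operatorname{sgn}Q_b$ such that, for some such choice, $b$ is constant on each part.

There are $d^{O(k)}$ choices of parts. For each choice, the vector of the at most $2k$ sums $\sum_{e\in\text{part}}\chi_e$ takes at most $d^{4k}$ values, and the predictor is a halfspace in this vector. Sauer's lemma therefore gives $\log|\mathcal H_k|\lesssim k^2\log d$.

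**Proposition 5 (A predictor for each contrast).** *Let $K$ exceed a suitable absolute constant. Suppose that $B<1$ or that the conclusion of Proposition 4 holds. Then every critical contrast admits $k$ and $h\in\mathcal H_k$ with*
$$k^2\big(v(\omega,h)+g(\omega)\big)\lesssim\Psi\,g(\omega)^2. \tag{8}$$
*If $\mu\le\mu_0$, one may take $k=1$ and $h=h_T$, with a constant depending only on $\mu_0$.*

*Proof.* See Appendix A-E.

The proof rests on a dichotomy. If the coefficients are spread out, they smooth away the parity obstruction and the contrast is large. Otherwise they cluster near a few values, and the ranking reveals the clusters up to a few exceptions.

The algorithm now applies an empirical Bernstein test, as in [9]. Put $L_k=C_0k^2(\log d)/n$, where $C_0$ is a large absolute constant.

> **Algorithm 1**
>
> **Input:** $n$ samples of $(x,y)$.
>
> 1. Run the pilot stage and form the classes $\mathcal H_k$.
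> 2. On the remaining samples, *accept* a contrast $\omega$ if $\hat g(\omega,h)>3\big(\sqrt{\hat v(\omega,h)L_k}+L_k\big)$ for some $k$ and some $h\in\mathcal H_k$.
> 3. Call $f$ *active* if $\chi_f$ or $-\chi_f$ is accepted. Say that $e$ *beats* $f$ if, for some sign $\varsigma$, both $(\varsigma\chi_e+\chi_f)/2$ and $(\varsigma\chi_e-\chi_f)/2$ are accepted.
>
> **Output:** the active pairs $f$ whose ends are not joined by a path of pairs that all beat $f$.

**Theorem 2.** *There is an absolute constant $K$ such that Algorithm 1 returns $I$ with probability at least $1-1/d$ whenever $n\ge K\Psi\log d$. If $\mu\le\mu_0$, a randomized version does so in time polynomial in $n$ and $d$, with $K$ depending on $\mu_0$.*

*Proof.* Condition on the pilot stage. There are at most $d^4$ contrasts. By Bernstein's inequality and the bound on $|\mathcal H_k|$, with probability at least $1-1/(2d)$,
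$$|\hat g-g|\le\sqrt{vL_k}+L_k,\qquad|\hat v-v|\le\sqrt{vL_k}+L_k \tag{9}$$
for all $\omega$, $k$ and $h\in\mathcal H_k$. These inequalities imply $v\le2\hat v+3L_k$ and $\hat v\le2v+2L_k$. Hence $|\hat g-g|\le3(\sqrt{\hat vL_k}+L_k)$, and only contrasts of positive value are accepted. In particular, active pairs have $w_f>0$, and $e$ beats $f$ only if $w_e>w_f$.

Outside a further event of probability $1/(2d)$, Proposition 5 applies. For each critical contrast it gives a predictor with $\sqrt{vL_k}+L_k\lesssim g/\sqrt K$. So all critical contrasts are accepted when $K$ is large.

A non-edge with disconnected ends is then inactive. Any other non-edge is beaten by every edge on the path of $G$ between its ends. Thus no non-edge is returned.

An edge $e\in I$ is active. Any path of pairs between its ends contains a pair $f$ that leaves the component of one end in $G-e$. Either $f=e$, or the ends of $f$ are disconnected in $G$, or their path in $G$ passes through $e$. In each case $w_f\le w_e$, so $f$ does not beat $e$. Thus $e$ is returned.

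If $\mu\le\mu_0$, use only $h_T$ in Step 2. Each expectation $\mathbb E[h\omega]$ can be estimated within $1/n$ from $O(n^2\log d)$ simulated covariate vectors. This error and its failure probability are absorbed by the constants in the Bernstein bounds here and in Appendix A-D. The output requires one connectivity test per pair. ∎

Theorems 1 and 2 prove (4).

## V. Extension to Models with Individual Effects

Add terms $\beta_ix_i$ to $Q$ and, following [1], represent each by an edge from $i$ to a new vertex $0$. Suppose that the enlarged graph is acyclic and that all nonzero coefficients have magnitudes in $[\lambda,\mu]$.

Draw an independent uniform sign $\tilde x_0$ and put $\tilde x_i=\tilde x_0x_i$. Then $(\tilde x,y)$ is a sample from (1) on the enlarged graph, and $x_i=\tilde x_0\tilde x_i$ reverses the transformation. The two detection problems are therefore equivalent, and (4) holds with $d+1$ in place of $d$.

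## VI. Comparison with the Plug-in Spanning Tree

The algorithm of [1] uses the weights
$$\hat w_{\{i,j\}}=\big|8\,\hat{\mathbb E}\,\mathbf 1\{x_i=x_j=y=1\}-1\big|.$$
A *plug-in tree detector* is any rule that returns a subgraph of a maximum-weight spanning tree for $\hat w$.

**Theorem 3.** *For all $d\ge d_0$ and $0<\lambda\le\mu$, the least sample size at which a plug-in tree detector has worst-case error at most $1/d$ is of order $\gamma^{-2}\log d$.*

*Proof.* Let $c\gamma$ be the lower bound on $w_e$ and $w_e-w_f$ in Proposition 1. By Hoeffding's inequality, $O(\gamma^{-2}\log d)$ samples give $\|\hat w-w\|_\infty<c\gamma/2$ with probability at least $1-1/d$. Then edges of $G$ weigh more than $c\gamma/2$, disconnected pairs weigh less, and every other non-edge is lighter than each edge on its path. By [1, Proposition 5], these conditions imply that thresholding the spanning tree at $c\gamma/2$ returns $G$.

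For the converse, let $e=\{1,d\}$ and $e'=\{m+1,d\}$. Success requires $\hat w_e\ge\hat w_{e'}$ under $M$, and $\hat w_e\le\hat w_{e'}$ under $M'$. These weights depend only on the samples of
$$Y=\mathbf 1\{x_1=x_d=y=1\},\qquad Y'=\mathbf 1\{x_{m+1}=x_d=y=1\}.$$

Given $(x_1,x_{m+1},x_d)$, the sum $S$ is symmetric. When $S\ge0$, the log-odds are positive if these three signs all equal $1$ or if $x_1\ne x_{m+1}$. Hence each of the four values of $(Y,Y')$ has probability at least $1/32$ under both models. By Proposition 2, the $\chi^2$ divergence between the two laws of $(Y,Y')$ is $O(\gamma^2)$, and so is the Kullback–Leibler divergence.

A tie $\hat w_e=\hat w_{e'}$ requires $\sum(Y-Y')=0$ or $\sum(Y+Y')=n/4$. By the Berry–Esseen theorem this has probability $O(n^{-1/2})$, and $n\gtrsim d$ by Theorem 1. So the event $\hat w_e>\hat w_{e'}$ has probability at least $1/2$ under $M$ and at most $1/d$ under $M'$. The data-processing inequality gives $n\gamma^2\gtrsim\log d$. ∎

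The table compares the three orders, omitting the common factor $\log d$.

| Coefficient range | Guarantee (2) | Best plug-in tree | Minimax |
|---|---|---|---|
| $\lambda,\mu$ fixed | $d$ | $d$ | $d$ |
| $\lambda=\mu=d^{-1/2}$ | $d^2$ | $d$ | $d$ |
| $\lambda=d^{-1/2},\ \mu=1$ | $d^2$ | $d^2$ | $d^{3/2}$ |
| $\lambda=\mu=\frac12\log d$ | $d^3$ | $d^2$ | $d$ |
| $\lambda=1,\ \mu=\log d$ | $d^7$ | $d^5$ | $d^{5/2}$ |

## VII. Concluding Remarks

Two examples account for the worst-case cost of detecting an acyclic interaction graph: a weak matching beside a strong path, and a weak edge at an unknown end of a strong path. Influences suffice to attain this cost, provided that they are estimated with suitable control variates.

We have not optimized the constants. For unbounded $\mu$, Algorithm 1 searches the classes $\mathcal H_k$ exhaustively, and we do not know a polynomial-time method with the same guarantee. At a fixed error probability such as $1/8$, the two-point argument loses its factor $\log d$, so our bounds then match only up to that factor.

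## Appendix A. Proofs of the Propositions

### A. Proof of Proposition 1

**Lemma 1.** *Let $X$ be a sum of independent symmetric variables, each bounded by $a>0$, and let $\operatorname{Var}X\le\nu^2$. Then $\Pr(|X|\le a)\gtrsim a/(a+\nu)$.*

All lemmas are proved in Appendix B.

Fix a critical contrast with distinguished edge $e$. Put $J=I\setminus\{e\}$ and $W=\sum_{f\in J}a_fz_f$. We can write $\omega=z_e\mathbf 1_A$, where $P\subseteq J$, the set $P\cup\{e\}$ is a path, and the event $A$ prescribes the value of $\prod_{f\in P}z_f$. For $\omega=z_e$, the set $P$ is empty and $A$ is the whole space. Averaging over $z_e$ and using (6) gives
$$g(\omega)=\Pr(A,\ |W+\xi|<a_e)=\mathbb E\Big[\mathbf 1_A\frac{\sinh a_e}{\cosh W+\cosh a_e}\Big]\gtrsim\lambda_-\,p, \tag{10}$$
where $p:=\mathbb E[\mathbf 1_A\min(1,\mathrm e^{\lambda-|W|})]$.

Call $\omega$ *reduced* if $|P|$ is even and $a_f\ge1$ for all $f\in P$. In particular, $z_e$ is reduced. If $|P|$ is odd, negating all $z_f$ exchanges $A$ with its complement and preserves $\cosh W$. If some $f\in P$ has $a_f<1$, negating $z_f$ makes the same exchange and changes $\cosh W$ by a factor of at most $\mathrm e^2$. So a contrast that is not reduced has $g(\omega)\asymp g(z_e)$. Since also $v(\omega,h)\le v(z_e,h)$, it suffices to prove Propositions 1 and 5 for reduced contrasts.

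For a reduced contrast, pair up the edges of $P$ and condition on the product $z_fz_{f'}$ in each pair. These products determine whether $A$ occurs, and $\Pr(A)\ge1/2$. Let $a>0$ be an upper bound on $a_f$ for $f\in J$. Conditionally, $W$ is a sum of independent symmetric terms bounded by $2a$, with variance at most $2B^2$. Lemma 1 yields
$$\Pr(A,\ |W|\le2a)\gtrsim\frac a{a+B}. \tag{11}$$
Taking $a=\mu_+$ gives $p\gtrsim\mathrm e^{\lambda-2\mu}/(1+\mu_-\sqrt d)$, and (10) completes the proof. ∎

### B. Proof of Proposition 2

The conditional laws of $y$ differ only on the event $S\equiv2\pmod4$, which has probability $1/2$. Hence $H^2\le1/2$.

On that event the two log-odds are $t\pm\lambda$, with $t=\mu S$. By (6), the conditional total variation distance is $O(\lambda_-\mathrm e^{\lambda-|t|})$. The square of the conditional affinity $\sum\sqrt{pq}$ equals $(\cosh t+1)/(\cosh t+\cosh\lambda)$. So the conditional value of $H^2$ is at most
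$$\frac{\cosh\lambda-1}{\cosh t+\cosh\lambda}\lesssim\lambda_-^2\,\mathrm e^{\lambda-|t|}.$$
Every value of $S$ has probability $O(d^{-1/2})$, and therefore
$$\mathbb E\big[\mathrm e^{-\mu|S|}\mathbf 1\{|S|\ge2\}\big]\lesssim\mathrm e^{-2\mu}\min\Big(1,\frac1{\sqrt d\,(1-\mathrm e^{-\mu})}\Big)\lesssim\frac{\mathrm e^{-2\mu}}{1+\mu_-\sqrt d}.$$
Averaging the two conditional bounds proves the proposition. ∎

### C. Proof of Proposition 3

Choose an odd integer $m\in[d/5,d/4]$. Fix a path of $m$ edges with coefficient $\mu$. Between two further disjoint sets of $m$ vertices, place a uniformly random perfect matching with coefficient $\lambda$. Then $Q=\mu S+\lambda S'$, where, given the matching, $S$ and $S'$ are independent sums of $m$ signs. Note that $S\ne0$.

Put $r=\lambda\sqrt d\ge1$ and $t=\mu S/r$. The covariates are independent of the matching, so $n$ samples carry at most $nH(y\mid x)$ nats of information about it. Bounding entropy by cross-entropy gives
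$$H(y\mid x)\le\mathbb E\log(1+\mathrm e^{-yt})\le\mathbb E\big[\mathrm e^{-|t|}+|t|\,\mathbf 1\{yt<0\}\big].$$

The event $yt<0$ requires $|\lambda S'+\xi|\ge r|t|$. Since $\mathbb E\exp(|\lambda S'+\xi|/(2r))=O(1)$, its probability given $S$ is $O(\mathrm e^{-|t|/2})$. Thus
$$H(y\mid x)\lesssim\mathbb E\,\mathrm e^{-|t|/4}\lesssim\frac1{\sqrt d}\sum_{j\ge1}\mathrm e^{-\mu j/(4r)}\lesssim\frac\lambda\mu.$$
Fano's inequality now gives $n\lambda/\mu\gtrsim\log m!\gtrsim d\log d$. ∎

### D. Proof of Proposition 4

**Lemma 2.** *If $B>0$, $u\in\mathbb R^E$, $\|u\|\le1$ and $r\ge\mu$, then*
$$\mathbb E\big[(1+Q_u^2)\min(1,r^2/Q^2)\big]\lesssim r/B.$$

**Lemma 3.** *If $B\ge1$, then $\theta=\alpha(\beta+\rho)$ with $\alpha\gtrsim1/B$ and $\|\rho\|\lesssim\mu_+$.*

For halfspaces with small weights, the approximate proportionality of weights and first-level Fourier coefficients is a known principle; see [10]. Lemma 3 also controls all indirect influences, with no logarithmic loss.

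Let $b\in\mathbb R^E$, $R=Q_b-Q$ and $r=\|b-\beta\|+\mu_+$. If $y\ne\operatorname{sgn}Q_b$, then $|Q|\le|R|$ or $|Q|\le|\xi|$. Given $x$, this has probability $O\big((1+R^2/r^2)\min(1,r^2/Q^2)\big)$. By Lemma 2,
$$\Pr(y\ne\operatorname{sgn}Q_b)\lesssim\frac{\|b-\beta\|+\mu_+}{B}. \tag{12}$$

Set $N=n/\log d$ and $\tau=\mu_+/B\ge d^{-1/2}$. For round $t$, put
$$\varepsilon_t=2^{T-t}d/N,\qquad v_t=\Pr(y\ne h_t),\qquad\eta_t=\|\hat\theta^{(t)}-\theta\|_\infty.$$
Apply Bernstein's inequality to each batch, conditionally on the earlier ones. With probability at least $1-1/(2d)$, all rounds satisfy
$$\sqrt d\,\eta_t\lesssim\sqrt{v_{t-1}\varepsilon_t}+\varepsilon_t. \tag{13}$$

Restrict $\hat\theta^{(t)}$ to $I\cup\operatorname{supp}b^{(t)}$, a set of at most $2d$ pairs. The restricted vector is within $\sqrt{2d}\,\eta_t+\alpha\|\rho\|$ of $\alpha\beta$. It is at least as close to $b^{(t)}$, which is its best $d$-sparse approximation. Hence
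$$\|b^{(t)}/\alpha-\beta\|\lesssim B\sqrt d\,\eta_t+\mu_+,$$
and (12) gives $v_t\lesssim\sqrt d\,\eta_t+\tau$.

Together with (13), this yields $v_t\le v_{t-1}/4+O(\varepsilon_t+\tau)$, and so $v_t\le4^{-t}+O(\varepsilon_t+\tau)$. It follows that
$$v_{T-1},\,v_T\lesssim\frac dN+\tau\le\frac\lambda\mu+\tau,\qquad \eta_T\lesssim\frac{\sqrt d}N+\sqrt{\frac\tau N}\lesssim\frac\lambda{B\sqrt K}.$$
The last step uses $N\ge K\mu d/\lambda$ and, by (5), $N\gtrsim K\mu_+B/\lambda^2$. Take $u=(\hat\theta^{(T)}-\theta)/\alpha$. ∎

### E. Proof of Proposition 5

Fix a reduced contrast, write $g=g(\omega)$, and keep the notation of Appendix A-A. Suppose first that
$$g\gtrsim\lambda/(1+B). \tag{14}$$
Then $k=1$ and $h=h_T$ satisfy (8). Indeed, $1/g\lesssim\Psi$ by Proposition 1. If $B<1$, then $v/g^2\lesssim\lambda^{-2}\lesssim\Psi$. If $B\ge1$, then Proposition 4 and (5) give
$$\frac v{g^2}\lesssim\frac{B^2}{\lambda\mu}+\frac{\mu_+B}{\lambda^2}\lesssim\Psi.$$

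If all coefficients have magnitude at most $\mu_0$, then (10) and (11), with $a=\max(\mu_0,1)$, give (14) with a constant depending on $\mu_0$. This proves the last assertion of the proposition. It also settles the cases $\mu<1$ and $B<1$. From now on assume $\mu\ge1$ and $B\ge1$.

A *grouping* is a partition of $J$ into classes $J_0,J_1,J_2,\dots$ such that:

- $J_0$ is possibly empty and is disjoint from $P$;
- every other class lies inside $P$ or is disjoint from it;
- if $|P|=2$, the two edges of $P$ are singleton classes.

Let $\bar a_f=0$ on $J_0$. On each other class, let $\bar a_f$ be the class average of the $a_f$. Put $\bar W=\sum_{f\in J}\bar a_fz_f$. The *spread* $s$ of the grouping is given by
$$s^2=\sum_{f\in J}(a_f-\bar a_f)^2=\sum_{f\in J_0}a_f^2+\sum_{j\ge1}\frac1{|J_j|}\sum_{\{f,f'\}\subseteq J_j}(a_f-a_{f'})^2. \tag{15}$$
Let $\delta=\varphi(24)\lambda_+/2$, where $\varphi$ is the standard normal density. A grouping is *fine* if $a_f\le\delta$ on $J_0$ and $|a_f-a_{f'}|\le\delta$ within each other class.

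**Lemma 4.** *For a fine grouping, $v(\omega,\operatorname{sgn}\bar W)\lesssim(1+s^2)\,g/\lambda_-$.*

**Lemma 5.** *For every grouping, $g\gtrsim\gamma\,\mathrm e^{\min(s,\mu)/16}$. If the grouping is fine and $s\ge\mu$, then (14) holds.*

Write $\hat\beta=\hat\theta^{(T)}/\alpha=\beta+u+\rho$, which ranks $E$ as $\hat\theta^{(T)}$ does. Take $K$ so large that $\|u\|_\infty\le\delta/8$. The *coarse grouping* has $J_0=J\setminus P$ and makes $P$ a single class, or two singletons if $|P|=2$. Let $s_0$ be its spread.

*Case 1: $s_0\ge\mu/10$, or $a_f\le0.6\mu$ for all $f\in J$.*

Here $g\gtrsim\gamma\,\mathrm e^{\mu/160}$. This follows from Lemma 5 under the first alternative, and from (10) and (11) with $a=0.6\mu$ under the second.

Let $X$ consist of $e$, the pairs with $|\rho_f|>\delta/8$, and the edges of $P$ if $|P|=2$. Then $|X|\lesssim\mu^2$, and $|\hat\beta_f-\beta_f|\le\delta/4$ outside $X$. Put a pair $f\notin X$ in bin $j$ if $j\delta/2\le|\hat\beta_f|<(j+1)\delta/2$. There are $O(\mu)$ nonempty bins.

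Every pair in a bin $j\ge1$ belongs to $J$ and has $\operatorname{sgn}\hat\beta_f=\operatorname{sgn}\beta_f$. Within such a bin, the magnitudes $a_f$ differ by at most $\delta$. Edges in bin $0$ have $a_f<\delta$, so they are not in $P$, where $a_f\ge\lambda_+$.

Let $J_0$ be the set of edges of $J$ in bin $0$. Split the other bins by membership in $P$, and make each edge of $X\cap J$ a singleton. This is a fine grouping. If $s\ge\mu$, then (14) holds and we are done.

Otherwise, cut the ranking at the positive and negative bin boundaries, and isolate each element of $X$. The forest $I\setminus J_0$ is a union of the resulting intervals, and it contains the path $P\cup\{e\}$. Hence $\operatorname{sgn}\bar W\in\mathcal H_k$ with $k\lesssim\mu^2$. By Lemma 4,
$$k^2(v+g)\lesssim\frac{\mu^6g}{\lambda_-}\lesssim\frac{g^2}{\lambda_-\gamma}\le\Psi g^2.$$

*Case 2: $s_0<\mu/10$, and $a_f>0.6\mu$ for some $f\in J$.*

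All edges of $J\setminus P$ have $a_f<0.1\mu$, so $P$ is nonempty. Refine the coarse grouping by making a singleton of each edge with $|a_f-\bar a_f|>\delta/2$. There are $O(s_0^2)$ such edges, and the new grouping is fine. Its spread is at most $s_0$, because $\bar a$ is now the orthogonal projection of $(a_f)_{f\in J}$ onto a larger subspace.

We claim that the new predictor $\operatorname{sgn}\bar W$ lies in $\mathcal H_k$ with $k\lesssim1+s_0^2$. If $|P|=2$, this holds because $\bar W$ has $O(1+s_0^2)$ nonzero coefficients.

If $|P|\ge4$, the average of $a_f$ over $P$ exceeds $0.5\mu$, so $a_f>0.4\mu$ throughout $P$. All but $O(1)$ pairs satisfy $f\ne e$ and $|\rho_f|\le0.1\mu$, and for these pairs $|\hat\beta_f-\beta_f|<0.15\mu$. Such a pair lies in $P$ exactly when $|\hat\beta_f|>\mu/4$, in which case $\hat\beta_f$ has the correct sign. Apart from $O(1+s_0^2)$ pairs, the coefficients of $\bar W$ in the basis $(\chi_f)$ are therefore a fixed multiple of
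$$\operatorname{sgn}(\hat\beta_f)\,\mathbf 1\{|\hat\beta_f|>\mu/4\}.$$
This proves the claim.

Lemma 5 for the coarse grouping gives $g\gtrsim\gamma\,\mathrm e^{s_0/16}$. Lemma 4 for the refined grouping then gives
$$k^2(v+g)\lesssim\frac{(1+s_0^2)^3g}{\lambda_-}\lesssim\frac{g^2}{\lambda_-\gamma}\le\Psi g^2.\qquad∎$$

## Appendix B. Proofs of the Lemmas

### A. Proof of Lemma 1

Under these hypotheses, Keller and Klein [11, Lemma 3.1] prove that
$$\Pr(t-a<X\le t+a)\le5\Pr(-a<X\le a)\qquad\text{for all }t\ge0.$$
By symmetry and Chebyshev's inequality, $\Pr(0\le X\le2\nu)\ge3/8$. The interval $[0,2\nu]$ is covered by at most $2+\nu/a$ intervals $(t-a,t+a]$ with $t\ge0$. ∎

### B. Proof of Lemma 2

The polynomial $U=1+Q_u^2$ has degree at most four. Hypercontractivity gives $\|Q_u\|_{L^4}\le3\|u\|$ [12, Chapter 9], so $\|U\|_{L^2}\le10$.

Fix $|t|\le1/(2\mu)$ and expand
$$\mathrm e^{\mathrm itQ}=\prod_{e\in I}(\cos t\beta_e+\mathrm i\chi_e\sin t\beta_e).$$
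The term indexed by $F\subseteq I$ is a multiple of $\prod_{j\in\partial F}x_j$, where $\partial F$ is the set of vertices of odd degree in $F$. Since $G$ is acyclic, distinct sets $F$ give distinct monomials. The squared modulus of the coefficient is the probability of obtaining $F$ when each edge is kept independently with probability
$$p_e=\sin^2t\beta_e\in[t^2\beta_e^2/2,\ 1/4].$$

Root each tree, and expose each edge after all the edges below it. When $e$ is exposed, the degree of its lower end becomes final, and it is odd with conditional probability at least $p_e$. Hence
$$\Pr(|\partial F|\le4)\le16\,\mathbb E\,2^{-|\partial F|}\le16\prod_e(1-p_e/2)\le16\,\mathrm e^{-t^2B^2/4}.$$
By Cauchy–Schwarz, $|\mathbb E[U\mathrm e^{\mathrm itQ}]|\le40\,\mathrm e^{-t^2B^2/8}$.

We finish with Esseen's smoothing argument. For $q\ge\mu$, the Fejér kernel
$$2q\int_{|t|\le1/(2q)}(1-2q|t|)\,\mathrm e^{\mathrm itQ}\,dt=\Big(\frac{\sin(Q/4q)}{Q/4q}\Big)^2$$
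is nonnegative, and it is at least $1/2$ when $|Q|\le q$. So $\mathbb E[U\mathbf 1\{|Q|\le q\}]\lesssim q/B$. Integrating this against $2r^2q^{-3}\,dq$ over $[r,\infty)$ proves the lemma. ∎

### C. Proof of Lemma 3

Let $\alpha=\langle\theta,\beta\rangle/B^2=\mathbb E[Q\tanh(Q/2)]/B^2$. The Paley–Zygmund inequality gives $\Pr(|Q|\ge B/2)\ge3/16$, so $\alpha\gtrsim1/B$. It remains to prove that
$$|\langle\theta,u\rangle|=\big|\mathbb E[Q_u\tanh(Q/2)]\big|\lesssim\mu_+/B$$
for every unit vector $u\perp\beta$.

Let $\zeta$ have density proportional to $(\sin(q/4)/q)^4$. It has finite variance, and its characteristic function $\kappa$ vanishes outside $[-1,1]$. With $r=2\mu_+$, put
$$\psi(q)=\mathbb E\operatorname{sgn}(q+r\zeta)=\frac2\pi\int_0^{1/r}\kappa(rt)\,\frac{\sin tq}t\,dt.$$
Both $\psi(q)$ and $\tanh(q/2)$ are within $O(\min(1,r^2/q^2))$ of $\operatorname{sgn}q$. By Lemma 2, replacing $\tanh(Q/2)$ by $\psi(Q)$ costs $O(\mu_+/B)$.

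Fix $0<t\le1/r$, and let $\Phi=\prod_{e\in I}\cos t\beta_e\le\mathrm e^{-t^2B^2/2}$. If the ends of $f$ are disconnected, then $\mathbb E[\chi_f\mathrm e^{\mathrm itQ}]=0$. If they are joined by a path $\Pi$, this expectation equals $\Phi\prod_{e\in\Pi}(\mathrm i\tan t\beta_e)$. Only paths of odd length contribute to the imaginary part.

For paths of length one, orthogonality gives
$$\Big|\sum_{e\in I}u_e\tan t\beta_e\Big|=\Big|\sum_{e\in I}u_e(\tan t\beta_e-t\beta_e)\Big|\le t^3\mu^2B\le t^2\mu B.$$
A path of length at least three is determined by its two end edges, and it has an interior edge. Since $|\tan t\beta_e|\le\min(1,2t|\beta_e|)$,
$$\sum_{|\Pi|\ge3}\ \prod_{e\in\Pi}\tan^2t\beta_e\le(2t\mu)^2(4t^2B^2)^2.$$
By Cauchy–Schwarz, $|\mathbb E[Q_u\sin tQ]|\le(t^2\mu B+8t^3\mu B^2)\,\Phi$. Therefore
$$|\mathbb E[Q_u\psi(Q)]|\le\int_0^\infty(t\mu B+8t^2\mu B^2)\,\mathrm e^{-t^2B^2/2}\,dt\lesssim\frac\mu B.\qquad∎$$

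### D. Proof of Lemma 4

We use exchangeable pairs in the manner of Stein [13]. Let $\ell=\lambda_+/2$ and $q=\Pr(A,\ |W|\le\lambda_+)\le\mathrm e\,p$. Let $\phi$ equal $1$ on $(-\infty,-\ell]$, equal $0$ on $[0,\infty)$, and be linear in between. With $Z=\mathbf 1_A\mathbf 1\{\bar W\ge0\}$, we have
$$\ell\,\Pr(A,\ \bar W\ge0,\ W\le-\ell)\le\mathbb E[Z(\bar W-W)\phi(W)]. \tag{16}$$
Moreover,
$$W-\bar W=\sum_{f\in J_0}a_fz_f+\sum_{j\ge1}\frac1{|J_j|}\sum_{\{f,f'\}\subseteq J_j}(a_f-a_{f'})(z_f-z_{f'}).$$

For a term $D=a_fz_f$, let $r=a_f$ and negate $z_f$. For a term $D=(a_f-a_{f'})(z_f-z_{f'})$, let $r=|a_f-a_{f'}|$ and swap $z_f$ with $z_{f'}$. In both cases the operation preserves the measure and $Z$, negates $D$, and changes $W$ to some $W'$. Both $|D|$ and $|W-W'|$ are at most $2r\le2\delta$. Also, $\phi(W)\ne\phi(W')$ forces $|W|\le\ell+2\delta\le\lambda_+$. Hence
$$\big|\mathbb E[ZD\phi(W)]\big|=\tfrac12\big|\mathbb E[ZD(\phi(W)-\phi(W'))]\big|\le2r^2q/\ell.$$

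By (15), the right side of (16) is at most $2s^2q/\ell$. The event $\{\bar W<0,\ W\ge\ell\}$ is treated in the same way. Since $\ell\ge1/2$,
$$\Pr(A,\ \operatorname{sgn}\bar W\ne\operatorname{sgn}W)\lesssim(1+s^2)\,p.$$
Finally, $y\ne\operatorname{sgn}W$ requires $|W+\xi|\le a_e$ or $|\xi|\ge|W|$. The intersections of these events with $A$ have probabilities $g$ and at most $2p$, respectively. The lemma follows from $p\lesssim g/\lambda_-$. ∎

### E. Proof of Lemma 5

By Proposition 1 we may assume $s>0$. We form disjoint *blocks*. Each $f\in J_0$ is a block of size $r=a_f$. Within each other class we choose a matching, and each matched pair $\{f,f'\}$ is a block of size $r=|a_f-a_{f'}|$. A uniformly random maximum matching of $J_j$ contains a given pair with probability at least $1/|J_j|$. By (15), the matchings can be chosen so that $\sum r^2\ge s^2$.

Pair up the remaining edges of $P$, whose number is even. Condition on the products $z_fz_{f'}$ over all these pairs and all matched pairs. The products determine whether $A$ occurs. Call a block *free* if it comes from $J_0$ or its product is $-1$.

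Given $A$, each block is free with probability at least $1/2$. Here we use that a block can lie in $P$ only if $|P|\ge4$. Thus, with probability at least $1/6$, the event $A$ occurs and the free blocks have $\sum r^2\ge s^2/4$. Fix products with this property. Then $W$ is a sum of independent symmetric terms bounded by $2\mu$, its variance is at most $2B^2$, and each free block contributes $\pm r$.

Let $m=\min(s,\mu)$. If some free block has $r\ge m/8$, let $R$ be its contribution. Otherwise, add up contributions of free blocks until their sum $R$ has variance $\nu^2\in[m^2/64,\ m^2/32]$. In the first case $m/8\le|R|\le\mu$. In the second, the Paley–Zygmund and Chebyshev inequalities give
$$\Pr(m/16\le|R|\le\mu)\ge\tfrac3{16}-\tfrac1{32}.$$
In both cases $W-R$ is independent of $R$, and Lemma 1 gives
$$\Pr(|W-R|\le2\mu)\gtrsim\frac\mu{\mu+B}\gtrsim\frac1{\sqrt d}. \tag{17}$$

If $m/16\le|R|\le\mu$, $|W-R|\le2\mu$ and $R(W-R)\le0$, then $|W|\le2\mu-m/16$. By the symmetry of $R$, it follows that $p\gtrsim\mathrm e^{\lambda-2\mu+m/16}/\sqrt d$. Now (10) proves the first assertion.

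Suppose next that the grouping is fine and $s\ge\mu$. All blocks have $r\le\delta<\mu/8$, so the second construction of $R$ applies, with $\mu/8\le\nu\le\mu$. For $|t|\le2\mu$ we have $|t|+\lambda_+\le24\nu$. The Berry–Esseen theorem bounds the distance between the distribution functions of $R$ and $N(0,\nu^2)$ by $\delta/\nu$. Hence
$$\Pr(|R+t|\le\lambda_+)\ge\frac{2\lambda_+\varphi(24)-2\delta}{\nu}\gtrsim\frac{\lambda_+}\mu.$$
Since $B\ge s\ge\mu$, (17) gives $p\gtrsim\lambda_+/B$. By (10), $g\gtrsim\lambda_-\lambda_+/B=\lambda/B$. ∎
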